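# Information per spike sets the capacity of spike timing dependent plasticity to multiplex independent rhythms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rhythms in different frequency bands may allow one neuron to carry several signals. Sherf and Shamir argued, from a local analysis of a linear neuron and from simulations, that spike-timing-dependent plasticity (STDP) can maintain two such channels. Here we ask how many it can maintain in an arbitrary neuron. The inputs are independent, sinusoidally modulated populations on separate synapses, and the rule is pair based. In the mean-field limit each rhythm has an explicit price. For every neuron model, the total price of the rhythms that keep a strong synapse is, in the long run, at most the information carried by one output spike. This bound is exact. Any larger budget suffices for a suitably designed neuron, at a fixed point for every rule in the family studied, and along every trajectory for the additive rule. For a rule within $\varepsilon$ of being balanced and additive, with moderate non-zero phase lags and suitably seeded weights, a sigmoid neuron with rate homeostasis attains the bound up to a constant factor. It relays on the order of $\varepsilon^{-2}\ln(\text{peak rate}/\text{mean rate})$ rhythms, although none of its synapses converges. A linear neuron is limited to order $\varepsilon^{-1}$. Finally, for Poisson inputs of constant intensity, slow learning and many synapses, a version of the upper bound holds for every output spike train with a refractory period.

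**Key words:** STDP; multiplexing; synaptic competition; information per spike; synaptic drift

## I. Introduction

Oscillatory activity has been proposed as a way for several signals to share one neuronal pathway, each in its own frequency band [1]. The proposal places a demand on the synapses. The neurons of an oscillating population fire at different phases, so their rhythm cancels downstream unless the synaptic weights favor some phases over others.

Luz and Shamir [2] showed that STDP can create such a preference. However, STDP also makes groups of inputs compete [3, 4], and one rhythm might exclude the rest. Sherf and Shamir [5] examined two rhythms converging on a linear neuron. They found parameters for which uniform weights are unstable to both rhythms, and their simulations showed the two coexisting while the weights kept drifting. Later work described the drift for a single rhythm [6, 7].

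The analysis in [5] is local, and it relies on the linearity of the neuron. It therefore leaves open whether rhythms must eventually compete, what resource they compete for, and how much a better neuron could gain. We answer these questions for all neuron models at once. The resource is the information carried by one post-synaptic spike.

The closest earlier capacity argument that we know is due to Danesh and Valizadeh [8]. They note that a repeating spike pattern survives only if it receives a minimal share of the output spikes. Their patterns occur one at a time, so the shares add up to at most one. Rhythms are present simultaneously and one spike can serve all of them, so a different constraint is needed. Several ingredients of our argument are known. The balance between excess depression and phase locking appears, for one rhythm, in [2, 9]. Information per spike is defined in [10] and applied to oscillations in [11]. Our entropy step is the one behind the proof of Chang's inequality in [12], and the optimal neuron uses the exponential tilting of large deviation theory [13].

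Sections II A to II D define the model. Section II E derives the exact capacity in the mean-field limit. Section II F gives conditions under which an ordinary sigmoid neuron comes within a constant factor of it. Section II G proves an upper bound directly in the spiking model. Section III discusses predictions and limitations, and the longer proofs are in the Appendix.

## II. Results

### A. The pre-synaptic populations

We use the architecture of [5], with $P$ populations in place of two. Each contains $N$ excitatory neurons with evenly spaced preferred phases $\phi$. A neuron of population $\eta$ fires as a Poisson process with rate

$$Dx_\eta\big(1+\gamma\cos(\theta_\eta-\phi)\big),\qquad \theta_\eta=\nu_\eta t,\qquad 0<\gamma\le1. \tag{1}$$

The slowly varying intensities $x_\eta$ are the signals. They are independent of each other and of the phases, and identically distributed with mean 1, variance $\sigma^2$ and values in $[x_-,x_+]\subset(0,\infty)$. The frequencies are rationally independent, so under time averaging the phases $\theta_\eta$ are independent and uniform. We write $\langle\cdot\rangle$ for the average over all phases and intensities.

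### B. The post-synaptic neuron

At each stage of learning the neuron has some mean firing rate $R(\theta,x)\ge0$, given the phases and intensities. We impose no form on $R$. It may depend on the weights, and on the history of learning, in any measurable way.

Let $\bar r=\langle R\rangle\in(0,\infty)$, and let $\langle X\rangle_{\rm sp}=\langle RX\rangle/\bar r$ denote the spike-triggered average. The information that one spike carries about $(\theta,x)$, in nats, is [10]

$$\mathcal I=\big\langle\ln(R/\bar r)\big\rangle_{\rm sp}. \tag{2}$$

If $R\le r_{\max}$, then $\mathcal I\le\ln(r_{\max}/\bar r)$.

### C. Order parameters & phase locking

For large $N$ the weights form profiles $w_\eta(\phi)\in[0,1]$. An integral sign without a differential means $\int_0^{2\pi}d\phi/2\pi$. The order parameters of [5] are

$$\bar w_\eta=\int w_\eta,\qquad z_\eta=\tilde w_\eta e^{i\psi_\eta}=\int w_\eta e^{i\phi}.$$

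They satisfy $\tilde w_\eta\le\bar w_\eta$ and $\tilde w_\eta\le\pi^{-1}\sup_\phi w_\eta$. With a delay $d$, the summed synaptic current, in units of $D$, is

$$V=\sum_\eta x_\eta\big(\bar w_\eta+\gamma\tilde w_\eta\cos(\theta_\eta-\nu_\eta d-\psi_\eta)\big). \tag{3}$$

The linear neuron of [5] is $R=DV$. The locking of the output to rhythm $\eta$ is described by

$$A_\eta=\langle x_\eta\rangle_{\rm sp},\qquad m_\eta=\langle x_\eta e^{i\theta_\eta}\rangle_{\rm sp},\qquad |m_\eta|\le A_\eta\le x_+ .$$

For $\sigma=0$, $|m_\eta|$ is the usual vector strength.

### D. The STDP rule

As in [4, 5], a pair of spikes with $\Delta=t_{\rm post}-t_{\rm pre}$ changes the weight by

$$\lambda\big[f_+(w)K_+(\Delta)-f_-(w)K_-(\Delta)\big],\qquad f_+=(1-w)^\mu,\quad f_-=\alpha w^\mu . \tag{4}$$

We take $\alpha\ge1$ and $0\le\mu\le1$, with

$$\varepsilon=\alpha-1+\mu>0 .$$

Weights are clipped to $[0,1]$. The case $\mu=0$ is the additive rule. The kernels are arbitrary non-negative functions with unit integral, and $\hat K_\pm(\nu)=\int K_\pm(\Delta)e^{-i\nu\Delta}d\Delta$.

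### E. STDP dynamics in the limit of slow learning

The mean-field drift is the integral of the pre-post correlation against the kernels [5, 14]. We take $N\to\infty$ and measure time by the output spike count, $d\tau=\lambda D\bar r\,dt$. Equation (1) then gives

$$\partial_\tau w_\eta=f_+(w_\eta)C^+_\eta-f_-(w_\eta)C^-_\eta,\qquad C^\pm_\eta=A_\eta+\gamma\,{\rm Re}\big(\hat K_\pm(\nu_\eta)m_\eta e^{-i\phi}\big). \tag{5}$$

Here $0\le C_\eta^\pm\le2A_\eta$. For $R=DV$, Eq. (5) is the equation of [5] without its $1/N$ term.

For $\mu=0$, a synapse that sits at 0 or 1 and is pushed outward is called *blocked*, and its velocity is zero. The other synapses are *free*. Solutions are measurable in $\phi$ and, for each $\phi$, absolutely continuous in $\tau$. They are therefore uniformly Lipschitz in $\tau$. Derivatives are understood almost everywhere, and uniqueness is never used.

**The price of a rhythm.** Fix a level $\ell\in(0,1)$ at which depression dominates:

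$$q=f_-(\ell)/f_+(\ell)>1 .$$

We say that rhythm $\eta$ is *held* when $\sup_\phi w_\eta>\ell$. This is a weak requirement, implied by $\tilde w_\eta>\ell/\pi$. For $\ell=1/2$ one has $q=\alpha$, and for the additive rule $q=\alpha$ at every level. Put

$$k_\eta=\hat K_+(\nu_\eta)-q\hat K_-(\nu_\eta),\qquad \kappa_\eta=\frac{q-1}{\gamma|k_\eta|}.$$

Then

$$C^+_\eta-qC^-_\eta=\gamma|k_\eta|\Big(|m_\eta|\cos\big(\phi-\arg(k_\eta m_\eta)\big)-\kappa_\eta A_\eta\Big). \tag{6}$$

Thus $\kappa_\eta$ is the degree of locking needed to offset depression at level $\ell$. Since $|m_\eta|\le A_\eta$, we consider only rhythms with $\kappa_\eta<1$. The *price* of rhythm $\eta$ is $J(\kappa_\eta)$, where

$$J(\kappa)=-\min_{\zeta\ge0}L_\kappa(\zeta),\qquad L_\kappa(\zeta)=\ln\big\langle e^{\zeta x(\cos\theta-\kappa)}\big\rangle . \tag{7}$$

For $0<\kappa<1$ the function $L_\kappa$ is strictly convex, has slope $-\kappa$ at zero, and tends to infinity. It therefore has a unique positive minimizer. Taylor expansion gives $J(\kappa)\sim\kappa^2/(1+\sigma^2)$ as $\kappa\to0$. The bound $\langle e^{a\cos\theta}\rangle=I_0(a)\le e^{a^2/4}$, with $\zeta=2\kappa/x_+$, gives

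$$J(\kappa)\ge\kappa^2x_-/x_+ . \tag{8}$$

**The upper bound.** Let $\mathcal H(\tau)$ be the set of rhythms held at time $\tau$.

**Theorem 1.** *For every neuron, every solution of Eq. (5) and every $T>0$,*

$$\int_0^T\sum_{\eta\in\mathcal H(\tau)}J(\kappa_\eta)\,d\tau\ \le\ \int_0^T\mathcal I\,d\tau+c_0 ,$$

*where $c_0$ does not depend on the neuron, the initial weights or $T$.*

No convergence is assumed. The theorem covers drifting and chaotic weights, as well as rhythms that take turns.

*Proof.* For $w\in[\ell,1]$ define

$$U(w)=\int_\ell^w\frac{dw'}{f_-(w')} .$$

This function is increasing, concave and Lipschitz. When $w\ge\ell$ we have $f_+/f_-\le1/q$. Since $C^+_\eta\ge0$, Eqs. (5) and (6) give

$$\partial_\tau U(w_\eta)\le\frac{C^+_\eta}{q}-C^-_\eta\le\frac{\gamma|k_\eta|}{q}\big(|m_\eta|-\kappa_\eta A_\eta\big). \tag{9}$$

Clipping at 1 only lowers the left side.

Let $\Phi_\eta=U(\max\{\ell,\sup_\phi w_\eta\})$, a Lipschitz function of $\tau$. Near a time at which $\eta$ is held, every synapse that nearly attains the supremum stays above $\ell$. Integrating Eq. (9) for these synapses over short intervals shows that its right side also bounds $\dot\Phi_\eta$. At almost every time at which $\eta$ is not held, $\dot\Phi_\eta=0$.

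By Jensen's inequality, every bounded $X(\theta,x)$ satisfies

$$\langle X\rangle_{\rm sp}-\mathcal I=\big\langle\ln(\bar re^X/R)\big\rangle_{\rm sp}\le\ln\langle e^X\rangle .$$

Let $\zeta_\eta^*$ minimize $L_{\kappa_\eta}$, and take

$$X=\sum_{\eta\in\mathcal H}\zeta^*_\eta x_\eta\big(\cos(\theta_\eta-\arg m_\eta)-\kappa_\eta\big).$$

The populations are independent, so $\langle e^X\rangle$ factorizes. We obtain

$$\sum_{\eta\in\mathcal H}\zeta^*_\eta\big(|m_\eta|-\kappa_\eta A_\eta\big)\le\mathcal I-\sum_{\eta\in\mathcal H}J(\kappa_\eta).$$

Consequently

$$\frac{d}{d\tau}\sum_\eta\frac{q\zeta^*_\eta}{\gamma|k_\eta|}\Phi_\eta\le\mathcal I-\sum_{\eta\in\mathcal H}J(\kappa_\eta).$$

Integrate, and use $0\le\Phi_\eta\le U(1)$. ∎

**The linear neuron.** For $R=DV$ one finds $A_\eta\ge1$ and $|m_\eta|=\gamma(1+\sigma^2)\tilde w_\eta/(2\sum_{\eta'}\bar w_{\eta'})$. Summing the bounds on $q\dot\Phi_\eta/\gamma|k_\eta|$ shows that the rhythms it holds permanently satisfy

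$$\sum_\eta\kappa_\eta\le\gamma(1+\sigma^2)/2 . \tag{10}$$

A linear neuron thus pays $\kappa_\eta$ per rhythm, whereas Theorem 1 charges only about $\kappa_\eta^2$. The next result shows that the lower price can be achieved.

**The bound is exact.** Consider neurons of the form

$$R=\bar r\prod_\eta\exp\Big[\zeta_\eta x_\eta\big(\cos(\theta_\eta-\psi_\eta-\omega_\eta)-\kappa_\eta\big)-L_{\kappa_\eta}(\zeta_\eta)\Big], \tag{11}$$

with constants $\zeta_\eta$ and $\omega_\eta$. Such a neuron needs only its summed current, Eq. (3). It divides each frequency band by its mean amplitude, shifts its phase, subtracts a multiple of its envelope, and exponentiates a weighted sum. This gain control is idealized: at an instant when $z_\eta=0$, any value of $\psi_\eta$ may be used.

**Theorem 2.** *Let $\mathcal I_*>\sum_{\eta=1}^PJ(\kappa_\eta)$. There is a neuron of the form (11), with $\mathcal I<\mathcal I_*$ at all times, for which the following holds.*

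*(i) If $\mu>0$, Eq. (5) has a fixed point at which all $P$ rhythms are held and every $\tilde w_\eta$ is positive.*

*(ii) If $\mu=0$, every solution holds all $P$ rhythms from some time on. Each profile approaches, in $L^1$, a circle of fixed points formed by the indicator functions of arcs of a fixed length.*

*(iii) If $\alpha>1$ and $\ell=1/2$, the neuron of part (ii) also holds all $P$ rhythms forever for every sufficiently small $\mu>0$, from all initial weights in a fixed $L^1$ neighborhood of those profiles.*

*Proof.* Under the spike-triggered law of Eq. (11) the populations remain independent, and

$$\mathcal I=\sum_\eta\big[\zeta_\eta L'_{\kappa_\eta}(\zeta_\eta)-L_{\kappa_\eta}(\zeta_\eta)\big].$$

At $\zeta_\eta=\zeta^*_\eta$ this equals $\sum_\eta J(\kappa_\eta)$. Choose each $\zeta_\eta$ slightly above $\zeta^*_\eta$, so that $\mathcal I<\mathcal I_*$.

We drop the index $\eta$. The number $A$ is constant. Reflection symmetry and $L'_\kappa(\zeta)>0$ give

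$$m=\kappa'Ae^{i(\psi+\omega)}\quad\text{for a constant }\kappa'\in(\kappa,1). \tag{12}$$

The populations therefore evolve separately.

(i) We use the self-consistency argument of [2, 7]. Freeze $m=\kappa'A$. Then $C^\pm>0$, and $f_-(w^*)/f_+(w^*)=C^+/C^-$ defines a continuous stationary profile $w^*$. By Eq. (6), it exceeds $\ell$ at $\phi=\arg k$ and is below $\ell$ at the opposite phase.

Let $\bar q$ be the value of $f_-/f_+$ at the mean $\bar w^*$. The functions $w^*-\bar w^*$ and $C^+-\bar qC^-$ have the same sign, so their product has positive integral. The second function contains only the harmonics $0$ and $\pm1$. Hence $z^*\ne0$, and the choice $\omega=-\arg z^*$ makes the frozen $m$ agree with Eq. (12).

(ii) Take $\omega=-\arg k$ and rescale time by $s=\gamma|k|A\tau$. A free synapse then moves with velocity

$$y=\kappa'\cos(\phi-\psi)-\kappa .$$

Let $G_*=\int\max(y,0)$, a positive constant, and define

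$$G=G_*-\kappa'\tilde w+\kappa\bar w=\int|y|\,\big|w-\mathbf 1_{\{y>0\}}\big| .$$

Differentiating the first expression gives $\partial_sG=-\int y\,\partial_sw=-\int_{\rm free}y^2$. This also holds at almost every time when $z=0$, because $\partial_sz=0$ at almost all such times.

A blocked synapse contributes nothing to the second expression. So $G\le\int_{\rm free}|y|$, and the Cauchy–Schwarz inequality yields

$$\partial_sG\le-G^2 . \tag{13}$$

Thus $G\le1/s$, and $w-\mathbf 1_{\{y>0\}}\to0$ in $L^1$. A rhythm that is not held has $G\ge(1-\ell)G_*$, which is impossible for large $s$.

Part (iii) is proved in the Appendix. ∎

Theorems 1 and 2 identify $\sum_\eta J(\kappa_\eta)$ as the infimum of the information per spike at which a given set of rhythms can be held permanently.

The bound can also be expressed through firing rates. A neuron with peak rate $r_{\max}$ and constant mean rate $\bar r$ that permanently holds all $P$ rhythms must satisfy

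$$\bar r\le r_{\max}\exp\Big(-\sum_\eta J(\kappa_\eta)\Big). \tag{14}$$

When all $\kappa_\eta$ equal $\kappa$, this exponent is asymptotically exact. Let the neuron fire at rate $r_{\max}$ when $\sum_\eta x_\eta(\cos(\theta_\eta-\psi_\eta-\omega_\eta)-\kappa)>0$, and be silent otherwise. By symmetry each summand has a positive spike-triggered mean. So Eq. (12) holds, and with it the rest of the proof. Cramér's theorem [13] states that this sum is positive with probability $e^{-P(J(\kappa)+o(1))}$ as $P\to\infty$.

### F. Sigmoid neuron model

The neuron of Eq. (11) was designed for its task. We now change only the f-I curve of the neuron in [5]:

$$R=\frac{r_{\max}}{1+e^{-\beta(V-V_{\rm th})}} . \tag{15}$$

A homeostatic process, fast compared with learning, sets $V_{\rm th}$ so that $\bar r=p\,r_{\max}$ for a fixed $p$. This neuron has no frequency-specific parameters.

Define the amplitude $Q_\eta$ and the phase lag $\Omega_\eta\in(-\pi,\pi]$ of the delayed rule by

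$$Q_\eta e^{i\Omega_\eta}=\big(\hat K_+(\nu_\eta)-\hat K_-(\nu_\eta)\big)e^{i\nu_\eta d}.$$

The real part is the quantity $\tilde Q$ of [5] at $N=\infty$. For $|\Omega|<\pi/2$ let

$$\rho(\Omega)=\frac14\left(1-\sqrt{\frac{\tan|\Omega|-|\Omega|}{\pi+\tan|\Omega|-|\Omega|}}\ \right).$$

**Theorem 3.** *For each $\delta\in(0,1)$ there is a constant $B$, depending only on $\delta$, $\gamma$ and $x_\pm$, with the following property. Let $p\le1/16$ and*

$$B\varepsilon\le\beta x_+\le\min\Big\{1,\sqrt{\ln(1/p)/P}\Big\}. \tag{16}$$

*Assume for every $\eta$ that $Q_\eta\ge\delta$, that $\delta\le|\Omega_\eta|\le\pi/2-\delta$, and that initially*

$$\tilde w_\eta\ge\delta+\int\big(w_\eta-\tfrac12\big)^2. \tag{17}$$

*Then every solution of Eq. (5) for the neuron (15) has these properties, for every $\eta$.*

*(a) The rhythm is relayed: $\liminf_{\tau\to\infty}\tilde w_\eta\ge(1-\delta)\rho(\Omega_\eta)$, and $|m_\eta|\ge\beta\gamma x_-^2\tilde w_\eta/8$.*

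*(b) Its phase drifts forever: $\liminf_{\tau\to\infty}{\rm sign}(\Omega_\eta)\,\psi_\eta/\tau>0$.*

*(c) No synapse converges: for every $\phi$,*

$$\limsup_{\tau\to\infty}w_\eta(\phi,\tau)-\liminf_{\tau\to\infty}w_\eta(\phi,\tau)\ge4(1-\delta)\rho(\Omega_\eta).$$

Condition (17) asks for a seed of each rhythm. It holds, for some $\delta$, if $w=\frac12+au$ with $a>0$ small and $u$ any bounded profile whose first harmonic is non-zero.

For the exponential kernels of [5] ($\tau_+=20$ ms, $\tau_-=50$ ms, $d=10$ ms) at 11 Hz, the lag is about $-31^\circ$ and $\rho\approx0.216$. The largest possible value of $\tilde w$ is $1/\pi\approx0.318$. With small $\delta$, part (c) then says that every synapse repeatedly crosses more than 85% of its range.

**Corollary.** *Fix $\delta\le1/50$ and a frequency band in which $Q\ge\delta$ and $\delta\le|\Omega|\le\pi/4$. Let $P_{\max}$ be the largest number of rhythms in this band for which some neuron with $R\le r_{\max}$ and $\bar r=p\,r_{\max}$ keeps every $\tilde w_\eta\ge0.18$ from some time on. For $p\le1/16$ and small $\varepsilon$,*

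$$c_1\frac{\ln(1/p)}{\varepsilon^2}\le P_{\max}\le c_2\frac{\ln(1/p)}{\varepsilon^2},$$

*where $c_1,c_2>0$ depend only on $\delta$, $\gamma$ and $x_\pm$. The sigmoid neuron attains the lower bound. The linear neuron keeps at most $10(1+\sigma^2)/\varepsilon$ such rhythms.*

*Proof.* If $B\varepsilon\le1$ and $P\le\ln(1/p)/(B\varepsilon)^2$, some $\beta$ satisfies Eq. (16). Since $\rho(\Omega)\ge\rho(\pi/4)>0.186$, Theorem 3 gives the lower bound, starting for example from $w_\eta=\frac12(1+\cos\phi)$.

Conversely, $\tilde w_\eta\ge0.18$ implies that $\eta$ is held at level $\ell=0.55$. At this level $q-1\ge\varepsilon/5$. For small $\varepsilon$ we have $\delta/2\le|k_\eta|\le4$ and $\varepsilon/20\le\kappa_\eta<1$. Equations (8), (14) and (10) give the two upper bounds. ∎

### G. Arbitrary spike trains

Equation (5) ignores the influence of individual input spikes on the output. A neuron might try to exploit them to escape the bound. We therefore return to finite $N$ and $\lambda$, and allow the output to be any spike train, even one chosen with full knowledge of past and future input.

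Take $\sigma=0$, with independent Poisson inputs. At each pre- or post-synaptic spike, the weight changes by Eq. (4), summed over all pairs that this spike completes, and is then clipped. Assume that $K_\pm$ have bounded variation and decay at least exponentially. Both families of kernels in [5] qualify. For a refractory period $t_r$, put

$$S_\eta=\frac{|\sin(\nu_\eta t_r/2)|}{\nu_\eta t_r/2}.$$

For $t_r=2$ ms and frequencies up to 14 Hz, $S_\eta>0.998$.

**Theorem 4.** *Let $\bar r,t_r,\delta>0$, and suppose that*

$$\sum_{\eta=1}^PJ(S_\eta\kappa_\eta)>\ln\frac1{\bar rt_r}. \tag{18}$$

*There are $T,\lambda_0>0$ such that, for each $\lambda<\lambda_0$, the following holds with probability tending to one as $N\to\infty$. Take any initial weights, and any output train with interspike intervals of at least $t_r$ and at least $\bar rT/\lambda$ spikes in $(0,T/\lambda]$. Then at some time in $[0,T/\lambda]$, some population has fewer than $\delta N$ weights above $\ell+\delta$.*

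In particular, the theorem applies to any conductance based neuron with an absolute refractory period.

## III. Summary & Discussion

Sherf and Shamir found that two rhythms need not exclude each other. The results above show how far this coexistence extends. To keep strong synapses, a rhythm must bias the timing of the output spikes. Biases toward independent rhythms have information costs that add, and in the mean-field model this sum is the only limit common to all neurons.

The gap between this limit and that of a linear neuron can be large. Take the exponential kernels above, with $\alpha=1.1$, $\ell=1/2$, $\sigma=0$ and frequencies near 11 Hz. For a cell with mean rate 10 Hz and peak rate 500 Hz, Eqs. (10) and (14) give the following upper bounds on the number of rhythms held.

| Modulation $\gamma$ | Locking needed, $\kappa$ | Price (nats per spike) | Linear neuron | Any neuron |
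|---|---|---|---|---|
| 1 | 0.12 | 0.015 | 4 | about 256 |
| 0.2 | 0.62 | 0.43 | 0 | 9 |

The theory makes two predictions that need no model of the cell. First, if STDP maintains a rhythmic pathway of constant intensity, the output vector strength at that frequency must average at least $\kappa_\eta$. It should be measured over windows that are short compared with the drift. Second, the largest mean firing rate compatible with multiplexing falls exponentially with the total price of the rhythms.

The proof of Theorem 3 also explains the drift. For a balanced additive rule, and after a change of time, each population performs projected gradient ascent on $\cos\Omega\,\ln\tilde w+\psi\sin\Omega$. This function increases steadily while $\tilde w$ is bounded, so the phase must keep turning. The argument complements the self-consistency explanation in [7] and the decomposition of linearized STDP into potential and zero-sum parts in [15].

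Several restrictions should be kept in mind. Independence of the rhythms is essential, since phase-coupled rhythms could share their cost. The rule contains no terms triggered by single spikes or by triplets. The positive results are proved in the mean-field model only, and the exact constant is reached by a designed neuron. We have not proved that the fixed point of Theorem 2(i) is stable for general $\mu$. Nor have we proved that the drifting solutions converge to the product of limit cycles anticipated in [5].

## IV. Appendix

### Comparison with the additive rule

Consider a profile $w\in[0,1]$ that obeys

$$\partial_sw=y-E_0-E_++E_-,\qquad E_\pm\ge0,\qquad |E_0|+(1-w)E_++wE_-\le\xi , \tag{19}$$

for a bounded drive $y(\phi,s)$. Its *companion* $v$, started at time $s_0$, solves $\partial_sv=y$ with clipping and has $v(s_0)=w(s_0)$. The following is the standard monotonicity estimate for reflected equations.

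**Lemma 1.** *For all $\phi$ and $s\ge s_0$, $\ |w-v|\le\sqrt{2\xi(s-s_0)}$.*

*Proof.* Where $v$ is blocked, $(w-v)y\le0$. Also $v-w\le1-w$ and $w-v\le w$. Hence $\frac12\partial_s(w-v)^2\le\xi$. ∎

We write $z_v=\tilde ve^{i\psi_v}$ for the order parameter of $v$, and "free" now refers to $v$. The symbol $o(1)$ denotes a quantity that vanishes uniformly as $\xi\to0$. On a time interval of bounded length on which $\tilde w$ is bounded below, Lemma 1 gives $\tilde v=\tilde w+o(1)$ and $\psi_v=\psi+o(1)$. We will also use

$$u(1-u^\mu)\le\mu u\ln(1/u)\le\mu/e,\qquad 0\le u\le1. \tag{20}$$

### Proof of Theorem 2(iii)

For $\ell=1/2$, the numbers $q$, $k$ and $\kappa$ do not depend on $\mu$. Use the time $s$ and the drive $y$ of part (ii). Equation (19) holds with $E_0=0$ and

$$E_+=\frac{(1-f_+)C^+}{\gamma|k|A},\qquad E_-=\frac{(\alpha-f_-)C^-}{\gamma|k|A}.$$

By Eq. (20), $\xi=O(\mu)$.

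Suppose that $G(w)\le G_*/4$ at time $s_0$, and start a companion there. As long as $G(w)\le G_*/2$ we have $\tilde w\ge G_*/2$, so $\psi_v=\psi+o(1)$ up to time $s_0+1$. The calculation leading to Eq. (13) then gives $\partial_sG(v)\le-G(v)^2+o(1)$. Therefore

$$G(w)\le\big(4/G_*+s-s_0\big)^{-1}+o(1).$$

For small $\mu$, $G(w)$ thus stays below $G_*/2$ on $[s_0,s_0+1]$, and is at most $G_*/4$ at its end. By induction $G(w)<G_*/2$ forever, so the rhythm is held. The set $\{G\le G_*/4\}$ is an $L^1$ neighborhood of the arc profiles. ∎

### One population with a phase lag

**Lemma 2.** *For each $\delta\in(0,1)$ there are $r_0,\xi>0$ with the following property. Let $\delta\le|\Omega|\le\pi/2-\delta$, and let Eq. (17) hold initially. Suppose that Eq. (19) holds with $y=\cos(\phi-\psi-\Omega)$ for as long as $\tilde w\ge r_0$. Then $\tilde w\ge2r_0$ at all times, and the assertions of Theorem 3 about $\tilde w$, $\psi$ and $w$ hold in the time $s$.*

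*Proof.* By reflection we may assume $\Omega>0$. Put $\chi=\psi+\Omega$ and $\rho'=(1-\delta/2)\rho(\Omega)$. Let $2r_0$ be the minimum of $\delta$ and of $\rho'$ over the allowed lags. All estimates below are uniform in $\Omega$.

*Step 1: growth.* Define

$$W=\int\big(w-\tfrac12\big)^2-\tilde w .$$

Then $\partial_sW=\int\big(2w-1-\cos(\phi-\psi)\big)\partial_sw$. The factor in parentheses lies between $-2(1-w)$ and $2w$. Equation (19) therefore gives

$$\partial_sW\le-2\cos\Omega\,\big(\tfrac14-\tilde w\big)+2\xi . \tag{21}$$

Let $r_1=\frac14-2\xi/\cos\Omega$, which exceeds $\rho'$ for small $\xi$. Whenever $\tilde w\le r_1$, we have $\partial_sW\le-2\xi$. Until the first time that $\tilde w\ge r_1$, it follows that $W\le-\delta$, and hence $\tilde w\ge\delta$. That time is finite because $W$ is bounded.

*Step 2: persistence.* Suppose that $\tilde w$ later falls to $\rho'$, for the first time at $s_1$. Let $s_0$ be the last earlier time with $\tilde w=r_1$. Then $W(s_0)\le\frac14-r_1=o(1)$, and $W$ decreases on $[s_0,s_1]$.

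On a subinterval of bounded length, a companion satisfies

$$\partial_s\tilde v=\int_{\rm free}\cos(\phi-\chi)\cos(\phi-\psi_v)\ge-a-o(1),\qquad a=\frac{\sin\Omega-\Omega\cos\Omega}{2\pi}.$$

Here $a$ is the integral of the negative part of $\cos\phi\cos(\phi-\Omega)$. Put $b=\frac14-\rho'$. By Lemma 1,

$$\tilde w(s_1-u)\le\rho'+au+o(1)\qquad\text{for }0\le u\le\min\{s_1-s_0,\ b/a\}.$$

In particular $s_1-s_0\ge b/a-o(1)$. Integrating Eq. (21) gives

$$W(s_1)\le-\frac{b^2\cos\Omega}{a}+o(1).$$

On the other hand, Bessel's inequality gives $W(s_1)\ge2\rho'^2-\rho'=2b^2-\frac18$. Together these yield

$$b^2\le\frac1{8(2+a^{-1}\cos\Omega)}+o(1)=\big(\tfrac14-\rho(\Omega)\big)^2+o(1).$$

This is false for small $\xi$, since $b=\frac14-\rho+\delta\rho/2$. So $\tilde w>\rho'$ from the end of Step 1 onward. We consider only these times below.

*Step 3: drift.* Let $\Lambda(z)=\cos\Omega\,\ln|z|+\sin\Omega\,\arg z$, with the argument followed continuously. On an interval of unit length, a companion satisfies

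$$\partial_s\Lambda(z_v)=\frac1{\tilde v}\int_{\rm free}\cos(\phi-\chi)\cos(\phi-\psi_v-\Omega)\ge\pi\int_{\rm free}\cos^2(\phi-\chi)-o(1).$$

On the blocked set, $v$ agrees with the indicator of $\{\cos(\phi-\chi)>0\}$, whose order parameter is $e^{i\chi}/\pi$. The free set therefore has normalized measure at least

$$|z_v-e^{i\chi}/\pi|\ge\pi^{-1}\sin\Omega-o(1).$$

On any set of this measure the integral of $\cos^2$ is bounded below by a positive constant. By Lemma 1, for small $\xi$, $\Lambda(z)$ gains at least a fixed positive amount on every unit interval. Since $\rho'\le\tilde w\le1/\pi$, the phase $\psi$ grows at least linearly. Moreover, an interval over which $\psi$ advances by $\pi$ has length bounded in terms of $\delta$ alone.

*Step 4: remodeling.* Fix $\phi$. There are arbitrarily late intervals $[s_0,s_1]$ on which $\chi$ passes from $\phi-\pi/2$ to $\phi+\pi/2$, modulo $2\pi$, without leaving that range. Their lengths are bounded by Step 3, and on them $y\ge0$ at this $\phi$.

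The Cauchy–Schwarz inequality gives $|\partial_sz_v|\le\frac12$, so $|\partial_s\psi_v|\le1/(2\rho')+o(1)$. Hence

$$2+o(1)=\int_{s_0}^{s_1}\cos(\phi-\psi_v-\Omega)\,\partial_s\psi_v\,ds\le\frac1{2\rho'}\int_{s_0}^{s_1}y\,ds+o(1).$$

By Lemma 1,

$$w(\phi,s_1)\ge\min\{1,\ w(\phi,s_0)+4\rho'\}-o(1).$$

The opposite half-turns give, in the same way,

$$w(\phi,s_1)\le\max\{0,\ w(\phi,s_0)-4\rho'\}+o(1).$$

Since $4\rho'<1$, these two bounds imply $\limsup w-\liminf w\ge4\rho'-o(1)$. For small $\xi$ this exceeds $4(1-\delta)\rho$. ∎

### Proof of Theorem 3

We first bound the locking from below, for arbitrary weights. Write $Z=e^{\beta(V-V_{\rm th})}$ and $g=Z/(1+Z)$, so that $\langle g\rangle=p$.

The terms of Eq. (3) are independent and lie in $[0,x_+]$. The logarithmic moment generating function of each therefore has second derivative at most $x_+^2/4$. By Eq. (16) and $p\le1/16$,

$$\langle Z^2\rangle\le\langle Z\rangle^2e^{P\beta^2x_+^2/4}\le\langle Z\rangle^2p^{-1/4}\le\frac{\langle Z\rangle^2}{8p},$$

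whatever the threshold. A threshold with $\langle Z\rangle=2p$ would give $\langle g\rangle\ge\langle Z\rangle-\langle Z^2\rangle>p$. The actual threshold is therefore higher. So $\langle g^2\rangle\le\langle Z^2\rangle\le p/2$, and

$$\langle g(1-g)\rangle\ge p/2 .$$

Let $\theta'=\theta_\eta-\nu_\eta d-\psi_\eta$. The function $g$ is even in $\theta'$, and integration by parts gives

$$m_\eta=e^{i(\psi_\eta+\nu_\eta d)}\,\frac{\beta\gamma\tilde w_\eta}{p}\,\big\langle x_\eta^2\,g(1-g)\sin^2\theta'\big\rangle .$$

Varying $\theta'$ changes $V$ by at most $2x_+/\pi$, and $\ln[g(1-g)]$ is $\beta$-Lipschitz in $V$. Thus $g(1-g)$ varies with $\theta'$ by a factor of at most $e^{2/\pi}<2$. It follows that $\langle g(1-g)\sin^2\theta'\rangle\ge p/8$, and

$$|m_\eta|\ge\beta\gamma x_-^2\tilde w_\eta/8 . \tag{22}$$

Now fix $\eta$ and drop the index. Put $H=\gamma Q|m|$ and $ds=H\,d\tau$. Since $C^+-C^-=H\cos(\phi-\psi-\Omega)$, Eq. (5) takes the form (19) with the drive of Lemma 2 and

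$$E_0=\frac{(\alpha-1)w^\mu C^-}{H},\qquad E_+=\frac{\big(1-(1-w)^\mu\big)C^+}{H},\qquad E_-=\frac{(1-w^\mu)C^-}{H}.$$

For $\mu=0$, let $E_+$ and $E_-$ be the clipping terms, which are supported on $w=1$ and $w=0$ respectively. By Eqs. (16), (20) and (22), whenever $\tilde w\ge r_0$,

$$|E_0|+(1-w)E_++wE_-\le\frac{2A\varepsilon}{H}\le\frac{16x_+^2}{\gamma^2\delta x_-^2r_0B}.$$

Choose $B$ so that the right side is at most the $\xi$ of Lemma 2. The lemma then applies to each population, whatever the others do. It keeps $\tilde w\ge2r_0$, so $H$ stays between two positive constants. Its conclusions therefore hold in the time $\tau$ as well. ∎

### Proof of Theorem 4

Fix $h>0$ with $2(1+\alpha)Dh/t_r\le\delta/2$. Let $T$ be a multiple of $h$, to be chosen below. Divide $(0,T/\lambda]$ into blocks $(t_{b-1},t_b]$, where $t_b=bh/\lambda$.

Let $n_b$ be the number of output spikes in block $b$, and let $n=\sum_bn_b\ge\bar rT/\lambda$. Let $m_{\eta b}$ be the mean of $e^{i\nu_\eta t}$ over the output spikes of the block, or zero if there are none. Constants in $O(\cdot)$ may depend on $T$, but not on $\lambda$, $N$ or the output train.

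*Step 1: input noise is small for all trains at once.* Fix a population. Let $X^\pm_{jb}$ be the sum of $\lambda K_\pm(\Delta)$ over the pairs completed at synapse $j$ during block $b$. Define

$$\bar X^\pm_{jb}=\lambda Dn_b\Big(1+\gamma\,{\rm Re}\big(\hat K_\pm(\nu_\eta)m_{\eta b}e^{-i\phi_j}\big)\Big).$$

We claim that, with probability tending to one as $N\to\infty$, every admissible train and every block satisfy

$$\frac1N\sum_j\big|X^\pm_{jb}-\bar X^\pm_{jb}\big|=O(\sqrt\lambda). \tag{23}$$

Let $Y_j(t)=\sum_{t'}K_\pm(t-t')$, summed over the input spikes $t'$ of synapse $j$. Then $\bar X^\pm_{jb}$ is the sum of the deterministic function $\lambda\,\mathbb EY_j(t)$ over the output spike times of the block. There are three sources of error.

First, $X^\pm_{jb}$ differs from $\lambda\sum_tY_j(t)$ only through pairs that straddle an end $t_*$ of the block. By refractoriness and exponential decay, these contribute at most $O(\lambda)\sum_{t'}e^{-c|t'-t_*|}$, for some $c>0$. This bound does not involve the output train, and its mean is $O(\lambda)$.

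Second, round the output times to a grid of mesh $\lambda$, in fixed time units. The variation of $Y_j$ over one cell has mean $O(\lambda)$, because the kernel has bounded variation. The variation of $\mathbb EY_j$ is also $O(\lambda)$. A train occupies $O(1/\lambda)$ cells, each with weight $\lambda$. So rounding changes the left side of Eq. (23) by $O(\lambda)$, provided the variation in each cell, averaged over $j$, is $O(\lambda)$.

Third, for each fixed rounded train, the variance of $\lambda\sum_tY_j(t)$ is at most

$$2D\lambda^2\int\Big(\sum_tK_\pm(t-t')\Big)^2dt'=O(\lambda).$$

Its mean absolute deviation is therefore $O(\sqrt\lambda)$.

For fixed $\lambda$, the numbers of block ends, cells and rounded trains are finite and do not depend on $N$. Each of the associated random variables is independent across $j$ and has bounded variance. Chebyshev's inequality and a union bound prove Eq. (23), for all populations and both signs.

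*Step 2: strong synapses require locking.* Assume Eq. (23). Suppose that some train keeps at least $\delta N$ weights above $\ell+\delta$ in every population throughout $[0,T/\lambda]$.

Call a synapse *good* if $|X^\pm_{jb}-\bar X^\pm_{jb}|\le\lambda^{1/4}$ for all blocks and both signs. By Markov's inequality, the fraction that are not good is $O(\lambda^{1/4})$, which is below $\delta$ for small $\lambda$. The largest good weight $M_b$ of population $\eta$ at time $t_b$ therefore exceeds $\ell+\delta$.

Within a block, a good weight moves by at most $X^+_{jb}+\alpha X^-_{jb}$. This is at most $\delta$ for small $\lambda$, by the choice of $h$. So the synapse that attains $M_b$ is above $\ell$ throughout block $b$. Each of its updates has the form $w\mapsto\min\{1,\ w+f_+(w)a_+-f_-(w)a_-\}$ with $a_\pm\ge0$. By concavity, such an update raises $U(w)$ by at most $a_+/q-a_-$. Summing over the block gives

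$$U(M_b)-U(M_{b-1})\le\frac{\lambda D\gamma|k_\eta|}{q}\,n_b\big(|m_{\eta b}|-\kappa_\eta\big)+2\lambda^{1/4}.$$

Now sum over the blocks. For small $\lambda$,

$$\sum_b\frac{n_b}{n}|m_{\eta b}|\ge\kappa_\eta-\frac{q\,(U(1)+1)}{D\gamma|k_\eta|\,\bar rT}. \tag{24}$$

*Step 3: refractoriness limits locking.* For $\sigma=0$ we have $J(\kappa)=\max_{\zeta\ge0}[\zeta\kappa-\ln I_0(\zeta)]$. Let $\zeta_\eta$ attain this maximum at $\kappa=S_\eta\kappa_\eta$.

In a block with $n_b>0$, center an interval of length $t_r$ on each output spike. These intervals do not overlap, and they lie in an interval of length $h/\lambda+t_r$. For suitable phases $\chi_\eta$, the mean of $\cos(\nu_\eta t-\chi_\eta)$ over their union is $S_\eta|m_{\eta b}|$. Jensen's inequality on the union gives

$$\exp\Big(\sum_\eta\zeta_\eta S_\eta|m_{\eta b}|\Big)\le\frac1{n_bt_r}\int\exp\Big(\sum_\eta\zeta_\eta\cos(\nu_\eta t-\chi_\eta)\Big)dt ,$$

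where the integral has been extended to the enclosing interval.

By Weyl's theorem, time averages of a continuous function along a linear flow with rationally independent frequencies converge to its mean on the torus, uniformly in the starting point. As $\lambda\to0$, the right side is therefore

$$(1+o(1))\,\frac{h}{\lambda n_bt_r}\prod_\eta I_0(\zeta_\eta).$$

Take logarithms and average over the non-empty blocks with weights $n_b/n$. By concavity,

$$\sum_b\frac{n_b}{n}\ln\frac{h}{\lambda n_bt_r}\le\ln\frac{T}{\lambda nt_r}\le\ln\frac1{\bar rt_r}.$$

Combining this with Eq. (24) gives

$$\sum_\eta J(S_\eta\kappa_\eta)\le\ln\frac1{\bar rt_r}+\frac{c'}{T}+o(1),$$

where $c'$ does not depend on $T$. Choosing $T$ large and then $\lambda_0$ small contradicts Eq. (18). ∎
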